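# Linking Variables in Stochastic Programming Reformulations of Two-Stage Distributionally Robust Mixed Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage distributionally robust program with $N$ scenarios becomes an ordinary stochastic program, with one subproblem per scenario, once enough linking variables are added to its first stage. We ask how many are needed if the reformulation must be exact for all recourse values. For every polyhedral ambiguity set, we determine the least number of continuous linking variables in a piecewise linear reformulation, with binary linking variables left uncounted. It is the maximum, over the faces of the set, of the number of probabilities that vary on the face minus the dimension of the face. A set defined by $k$ moments needs at most $k+1$. A Kantorovich (Wasserstein) set needs at most $\lfloor N/2\rfloor+1$, and for $N\ge4$ and small positive radii this is exact for scenarios on a line and for generic metrics. With equal reference weights and scenarios in fixed dimension, the number stays linear in $N$ until the radius approaches, relative to the diameter, the value at which the model becomes fully robust. Finally, some Kantorovich sets have a reformulation with 28 continuous and $O(\log N)$ binary linking variables, whereas every convex reformulation needs $\Omega(\sqrt N/\log N)$.

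## 1. Introduction

Bansal, Huang and Mehrotra [3] study the two-stage distributionally robust mixed binary program (TSDR-MBP)

$$\min_{x\in X}\; c^Tx+\rho(\mathcal Q(x)),\qquad \rho(q):=\max_{P\in\mathfrak P}P^Tq. \tag{1}$$

Here $X\subseteq\{0,1\}^p$, the scenario set is $\Omega=\{1,\dots,N\}$, and $\mathcal Q_\omega(x)$ is the optimal value of the mixed binary second-stage problem in scenario $\omega$. We assume that

1. $X$ is non-empty and all values $\mathcal Q_\omega(x)$ are finite,
2. the ambiguity set $\mathfrak P$ is a non-empty polytope of probability vectors on $\Omega$.

The algorithms of [3] reach $\mathfrak P$ through a distribution separation oracle. One could instead remove the maximization and pass the result to a solver for two-stage stochastic mixed binary programs (TSS-MBPs). For example, if $\mathfrak P$ is the whole simplex, one new first-stage variable $t$ and the constraints $\mathcal Q_\omega(x)\le t$ suffice. We ask what this route costs for other ambiguity sets.

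The hybrid cuts of [3] treat scenarios in groups, so we allow a partition of $\Omega$ into groups $B$. Unless stated otherwise, the groups are single scenarios. We write $q_B$ for the restriction of $q$ to $B$.

**Definition 1.** A *reformulation* of $\mathfrak P$ with $m$ continuous and $n$ binary linking variables consists of functions $\varphi_B:\{0,1\}^n\times\mathbb R^m\times\mathbb R^B\to\mathbb R\cup\{+\infty\}$, nondecreasing in the last argument, such that

$$\rho(q)=\min_{z\in\{0,1\}^n,\;t\in\mathbb R^m}\ \sum_B\varphi_B(z,t,q_B)\qquad\text{for all }q\in\mathbb R^N, \tag{2}$$

with the minimum attained. It is *piecewise linear* if each epigraph is a finite union of polyhedra, and *semialgebraic* if each epigraph is semialgebraic. It is *convex* if $n=0$ and each $\varphi_B$ is convex. The *linking number* $\ell(\mathfrak P)$ is the least $m$ over all piecewise linear reformulations.

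Costs and constraints on $(z,t)$ alone can be absorbed into any $\varphi_B$. Substituting (2) into (1) gives a program with first stage $(x,z,t)$ and one independent subproblem per group. In the piecewise linear case, bounding the variables and modeling the disjunctions turns each subproblem into a mixed binary program, which may be infeasible for some $(z,t)$.

### 1.1 Contributions of this paper

For a face $F$ of $\mathfrak P$, let $F_B$ be its projection onto $\mathbb R^B$, and define

$$\kappa(F):=\sum_B\dim F_B-\dim F,\qquad \kappa(\mathfrak P):=\max_F\kappa(F).$$

For single scenarios, the sum counts the probabilities that vary on $F$. Our results are as follows.

- *Exact formula.* For every polytope $\mathfrak P$ and every partition, $\ell(\mathfrak P)=\kappa(\mathfrak P)$. Semialgebraic and convex reformulations cannot use fewer continuous variables (Theorem 1).
- *Kantorovich sets.* The linking number is at most $\mu+1$, where $\mu$ is the size of the largest uniquely optimal matching between two disjoint sets of scenarios. Equality holds at small positive radii when $\mu\ge2$. For equal reference weights we also give a lower bound at larger radii (Theorem 2).
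- *Binary linking variables.* Every Kantorovich set has an explicit reformulation with $3\mu+1$ continuous and $O(\mu\log N)$ binary linking variables (Theorem 3). The binary ones can reduce the total count exponentially, compared with convex reformulations (Theorem 4).

The construction behind Theorem 1 has real coefficients, and we do not bound its number of pieces. All lower bounds concern exact reformulations of $\rho$, rather than reformulations tailored to one instance of (1).

### 1.2 Significance of the linking number

The linking number is the number of continuous variables that ambiguity forces into a scenario-wise master problem. It is $0$ for a stochastic program and $1$ for a robust one with $N\ge2$. In [3], moment matching sets and Kantorovich sets both serve as intermediate levels of risk aversion between these two models. Our results separate the two families. The first needs a number of variables independent of $N$, while the second typically needs a number proportional to $N$. This gives a structural reason for handling Kantorovich sets by an oracle, as [3] does.

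### 1.3 Literature review of reformulations

Duality gives upper bounds for particular families. One variable suffices for conditional value-at-risk [16], two for $\phi$-divergence balls [4], and $k+1$ for $k$ moment constraints (see, e.g., [17]). The Wasserstein dual [9, 14] has one shared multiplier, but each of its terms maximizes over the whole support. On a finite support, every subproblem then contains all $N$ recourse problems, and separating them in the obvious way costs $N+1$ variables.

Later work develops further decomposition methods [6, 13], or removes the dependence on sample size by restricting to affine policies [7]. We know of no earlier lower bound on the number of linking variables for an ambiguity set, nor of a formula for it.

### 1.4 Literature review of proof techniques

The exchange argument in Lemma 1 is the classical way to bound the dimension of message spaces, due to Hurwicz [11] and Mount and Reiter [15]. Abelson [1] gives related bounds for distributed computation. Our main contribution is the matching construction in Lemma 2.

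The parameter $\mu$ is a variant of the tropical rank of Develin, Santos and Sturmfels [8]. Gordon and Petrov [10] describe the faces of Kantorovich–Rubinstein unit balls. The counting in Theorem 4 follows the sign rank argument of Alon, Moran and Yehudayoff [2], and that theorem parallels the separation of tropical ranks by Kim and Roush [12].

### 1.5 Organization of this paper

Section 2 proves the formula, and Section 3 applies it to the two families below. Section 4 studies binary linking variables. Section 5 contains concluding remarks.

### 1.6 Examples of ambiguity set

**Moment matching set.** Given $f:\Omega\to\mathbb R^k$, the set $\mathfrak P_M$ consists of the probability vectors with $\underline u\le\sum_\omega P_\omega f(\omega)\le\overline u$.

**Kantorovich set.** Let $N\ge2$, and let $d$ be a metric on $\Omega$. In [3], it is the $\ell_1$ distance between scenario vectors. Fix a reference distribution $v>0$ and a radius $\epsilon\ge0$. A *plan* is a matrix $\Gamma\ge0$ with $\sum_i\Gamma_{ij}=v_j$. Its *cost* is $\sum_{i,j}d(i,j)\Gamma_{ij}$, and its *target* is the vector with entries $\sum_j\Gamma_{ij}$. The set $\mathfrak P_K$ consists of the targets of plans of cost at most $\epsilon$.

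Linear programming duality and the triangle inequality give

$$\rho(q)=\min\{\lambda\epsilon+v^Ts:\ \lambda\ge0,\ s\ge q,\ s_i-s_j\le\lambda d(i,j)\ \text{for all }i,j\}. \tag{3}$$

## 2. Linking number of a polyhedral ambiguity set

We identify $\mathbb R^B$ with a coordinate subspace of $\mathbb R^N$. For a subspace $M$ and a polyhedral cone $C$, put

$$\gamma(M):=\dim M-\sum_B\dim(M\cap\mathbb R^B),\qquad \gamma(C):=\max_{G\text{ a face of }C}\gamma(\operatorname{span}G).$$

Let $\operatorname{lin}F$ be the subspace parallel to a face $F$ of $\mathfrak P$. The normal cone $\mathcal N(F)=\{q:P^Tq=\rho(q)\text{ for all }P\in F\}$ spans $(\operatorname{lin}F)^\perp$. This subspace meets $\mathbb R^B$ in the orthogonal complement of $\operatorname{lin}F_B$. Hence

$$\gamma(\operatorname{span}\mathcal N(F))=\kappa(F). \tag{4}$$

### 2.1 Lower bound

**Lemma 1.** *Every semialgebraic or convex reformulation has $m\ge\kappa(\mathfrak P)$.*

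*Proof.* Fix a face $F$, and suppose that one pair $(z,t)$ is optimal in (2) for both $q,q'\in\mathcal N(F)$. Exchange the entries of $q$ and $q'$ on a group $B$, obtaining $\tilde q$ and $\tilde q'$. The exchange preserves the sum of the two objective values at $(z,t)$. Thus, for all $P,P'\in F$,

$$\rho(q)+\rho(q')\ \ge\ \rho(\tilde q)+\rho(\tilde q')\ \ge\ P^T\tilde q+P'^T\tilde q'=\rho(q)+\rho(q')+(P-P')_B^T(q'-q)_B.$$

Interchanging $P$ and $P'$ shows that the last term is zero.

Let $\Pi$ be the orthogonal projection onto $\bigoplus_B\operatorname{lin}F_B$. We have shown that $\Pi q=\Pi q'$. Therefore

$$\{(z,t,\Pi q):\ q\in\mathcal N(F),\ (z,t)\text{ is optimal for }q\}$$

is the graph of a function of $(z,t)$. Its image is $\Pi\mathcal N(F)$. Since $\ker\Pi\subseteq(\operatorname{lin}F)^\perp$, this image has dimension $(N-\dim F)-\dim\ker\Pi=\kappa(F)$.

In the semialgebraic case the function is semialgebraic, and such functions do not increase dimension [5, Theorem 2.8.8]. In the convex case the graph is convex, because $\rho$ is linear on $\mathcal N(F)$. The function is then affine on its domain. In both cases $\kappa(F)\le m$. ∎

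### 2.2 Covering a cone by products

A *product family with $m$ parameters* consists of polyhedral cones $K_B\subseteq\mathbb R^m\times\mathbb R^B$. Its *trace* is the set

$$\{q:\ \text{there is }t\in\mathbb R^m\text{ with }(t,q_B)\in K_B\text{ for every }B\}.$$

**Lemma 2.** *Every polyhedral cone $C\subseteq\mathbb R^N$ is a finite union of traces of product families with at most $\gamma(C)$ parameters.*

*Proof.* Let $H$ be the lineality space of $C$. We use induction on $\dim C-\dim H$. Call a vector *local* if it is nonzero and supported on one group.

We may assume that $H$ contains no local vector. Indeed, let $H'=\bigoplus_B(H\cap\mathbb R^B)$. Replacing $C$ by $C\cap H'^\perp$ changes neither $\gamma(C)$ nor $\dim C-\dim H$. A covering of the new cone gives one of $C$ when we add $\{0\}\times(H\cap\mathbb R^B)$ to each $K_B$.

Now $H$ is the trace of the family "$t\in H$, $q_B=t_B$", which has $\dim H=\gamma(H)\le\gamma(C)$ parameters. This settles the case $C=H$.

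**Case I: $C$ contains a local vector $u$.** Then $-u\notin C$, so moving from any point of $C$ in direction $-u$ eventually reaches a proper face. Hence $C$ is the union of the cones $G+\mathbb R_+u$ over its proper faces $G$. Each such face has $\gamma(G)\le\gamma(C)$. Apply induction to $G$, and add the ray $\{0\}\times\mathbb R_+u$ to the cone $K_B$ of the group that supports $u$.

**Case II: $C$ contains no local vector.** Write $C=\{q:a^Tq\ge0,\ a\in A\}$ with $A$ finite. Fix $\bar q\in C\setminus H$, and put

$$A_0=\{a\in A:a^T\bar q=0\},\qquad D=\{q:a^Tq\ge0,\ a\in A_0\},\qquad W=H+\mathbb R\bar q.$$

The cone $D=C+\mathbb R\bar q$ has the same dimension as $C$, and its lineality space contains $W$. By induction, it is a finite union of traces with at most $\gamma(D)$ parameters. Define

$$\pi(q)=(a_B^Tq_B)_{a\in A_0,\,B},\qquad L=\ker\pi,\qquad W_0=W\cap L.$$

The subspace $L$ is the direct sum of the spaces $L\cap\mathbb R^B$, and it lies in the lineality space of $D$. We prove two claims.

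*Claim 1. There are $\delta>0$ and finitely many traces contained in $C$, with at most $\gamma(D)+\dim W_0$ parameters, that cover every point of $C$ of the form $h+\tau(\bar q+e)$, where $h\in H$, $\tau>0$ and $\|e\|_\infty<\delta$.*

Take one of the families $(K_B)$ that cover $D$. Let $K_B(t)$ denote its fibers, and let $T$ be the cone of those $t$ for which all fibers are non-empty. For $t\in T$, define

$$c_{a,B}(t)=\min\{a_B^Ty:y\in K_B(t)\}\qquad(a\in A_0).$$

These minima are finite because $\prod_BK_B(t)\subseteq D$. They are piecewise linear and positively homogeneous in $t$. After splitting $T$ into finitely many polyhedral cones, we may assume that $c$ is the restriction of a linear map.

Let $q\in\prod_BK_B(t)$. Replacing $q_B$ by a minimizer keeps the point in $D$, so $0\le a_B^Tq_B-c_{a,B}(t)\le a^Tq$. Consequently,

$$|\pi_{a,B}(q)-c_{a,B}(t)|\le a^Tq\qquad\text{for all }a\in A_0\text{ and all }B. \tag{5}$$

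Choose a linear map $\Psi$ with values in $W$ such that $\pi\Psi\pi(w)=\pi(w)$ for $w\in W$. Let $\sigma:W\to\mathbb R$ be linear, with $\sigma(H)=0$ and $\sigma(\bar q)=1$. Choose $\eta>0$ such that $a^T\bar q\ge\eta\|a\|_1$ for all $a\in A\setminus A_0$.

The new family has parameters $t\in T$ and $w_0\in W_0$. With $w=\Psi c(t)+w_0$, its constraints for group $B$ are

$$(t,q_B)\in K_B,\qquad \|q_B-w_B\|_\infty\le\eta\,\sigma(w). \tag{6}$$

Its trace lies in $C$. The first constraint in (6) enforces the inequalities in $A_0$. The second gives $\sigma(w)\ge0$ and $a^Tq\ge\sigma(w)(a^T\bar q-\eta\|a\|_1)\ge0$ for the others.

To check the covering property, scale so that $\tau=1$ and write $q=w^*+e$, where $w^*=h+\bar q$. Since $q\in D$, it belongs to one of the old traces, with some parameter $t$. For $a\in A_0$ we have $a^Tq=a^Te=O(\delta)$, so (5) gives $c(t)=\pi(w^*)+O(\delta)$. Take $w_0=w^*-\Psi\pi(w^*)\in W_0$. Then $w=w^*+O(\delta)$, and therefore

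$$\|q-w\|_\infty=O(\delta),\qquad \sigma(w)=1+O(\delta).$$

The implied constants depend only on $A_0$, $\Psi$ and $\sigma$. Thus (6) holds when $\delta$ is small, which proves Claim 1.

*Claim 2. $\gamma(D)+\dim W_0\le\gamma(C)$.*

Choose a face $G$ of $D$ whose span $M$ satisfies $\gamma(M)=\gamma(D)$. Then $\bar q\in G$ and $L\subseteq M$. Choose $q^0$ in the relative interior of $G$, close enough to $\bar q$ that $q^0\in C$. By avoiding finitely many proper subspaces of $M$, we can also ensure that, for every face $G'$ of $C$,

$$q^0\in\operatorname{span}G'+L\quad\Longrightarrow\quad M\subseteq\operatorname{span}G'+L. \tag{7}$$

The polyhedron $Y=C\cap(q^0+L)$ has lineality space $H_0=H\cap L$. We select a face $Z$ of $Y$ as follows.

- If $W_0=H_0$, let $Z$ be a minimal face.
- Otherwise $\dim W_0=\dim H_0+1$, and $W_0$ contains a vector in $\bar q+H$. This vector is a recession direction of $Y$ outside $H_0$. Hence $Y$ has a face $Z$ that is a translate of $H_0+\mathbb R_+u$, with $u\in C\setminus H$.

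In both cases $\dim Z=\dim W_0$ and $\operatorname{lin}Z\subseteq C\cup(-C)$. In particular, $\operatorname{lin}Z$ contains no local vector.

Take $q$ in the relative interior of $Z$. Let $M'$ be the null space of the inequalities in $A$ that are tight at $q$. It is the span of a face of $C$, and $M'\cap L=\operatorname{lin}Z$. Since $q-q^0\in L$, the same inequalities in $A_0$ are tight at $q$ and at $q^0$. Thus $M'\subseteq M$. Moreover $q^0\in M'+L$, so (7) gives $M'+L=M$. Hence

$$\dim M'=\dim M-\dim L+\dim W_0.$$

The subspaces $M'\cap\mathbb R^B$ and $L\cap\mathbb R^B$ of $M\cap\mathbb R^B$ meet only in zero, because $\operatorname{lin}Z$ has no local vector. Summing over the groups gives

$$\sum_B\dim(M'\cap\mathbb R^B)\le\sum_B\dim(M\cap\mathbb R^B)-\dim L.$$

Subtracting the two displays yields $\gamma(M')\ge\gamma(M)+\dim W_0$, which proves Claim 2.

Finally, the unit vectors of $C\cap H^\perp$ form a compact set. Finitely many choices of $\bar q$ therefore cover $C\setminus H$, and $H$ has already been covered. ∎

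### 2.3 The exact formula

**Theorem 1** (Linking number)**.** *For every polytope $\mathfrak P$ of probability vectors and every partition of $\Omega$,*

$$\ell(\mathfrak P)=\max_{F\text{ a face of }\mathfrak P}\Big(\sum_B\dim F_B-\dim F\Big).$$

*No semialgebraic or convex reformulation has fewer continuous linking variables.*

*Proof.* Lemma 1 gives the lower bounds.

The normal cones of the vertices of $\mathfrak P$ cover $\mathbb R^N$, and their faces are the cones $\mathcal N(F)$. By (4) and Lemma 2, each of these vertex cones is a finite union of traces with $\kappa(\mathfrak P)$ parameters, after padding with unused parameters.

Index all these families by binary vectors $z$. Let $(K_B^z)$ be the family with index $z$, and let $P^z$ be its vertex. Set

$$\varphi_B(z,t,q_B)=\min\{(P_B^z)^Ty_B:\ y_B\ge q_B,\ (t,y_B)\in K_B^z\},$$

with value $+\infty$ for infeasible problems and unused indices. These functions are piecewise linear and nondecreasing in $q_B$.

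Any finite value of their sum equals $(P^z)^Ty$ for some $y\ge q$ in $\mathcal N(P^z)$. It is therefore $\rho(y)\ge\rho(q)$. Choosing a trace that contains $q$ gives equality. ∎

## 3. Linking numbers of moment matching and Kantorovich sets

### 3.1 Moment matching sets

The subspace parallel to a face of $\mathfrak P_M$ is obtained by setting some coordinates to zero and imposing at most $k+1$ further equations. Hence $\ell(\mathfrak P_M)\le k+1$.

Suppose that any $k+1$ of the vectors $(1,f(\omega))$ are linearly independent. Suppose also that some $P\in\mathfrak P_M$ has $s\ge k+2$ positive entries, and that each of its $k$ moments equals one of its bounds. The smallest face containing $P$ then has dimension $s-k-1$, and all $s$ entries vary on it. In this case $\ell(\mathfrak P_M)=k+1$, so the usual dual is optimal.

### 3.2 Kantorovich sets

Consider pairs $(a_1,b_1),\dots,(a_k,b_k)$ formed from $2k$ distinct scenarios. They are a *uniquely optimal matching* if

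$$\sum_l d(a_l,b_l)<\sum_l d(a_l,b_{\theta(l)})\qquad\text{for every permutation }\theta\ne\mathrm{id}.$$

Let $\mu$ be the largest possible $k$. Then $1\le\mu\le\lfloor N/2\rfloor$.

We obtain faces of $\mathfrak P_K$ from weighted Voronoi diagrams. Choose some scenarios $y$ as *sites* and give them weights $w_y$. Suppose that each scenario $j$ has a unique site $y(j)$ maximizing $w_y-d(j,y)$. The scenarios assigned to one site form a *cell*. A cell is *large* if it contains a scenario other than its site.

**Lemma 3.** *If there are $k\ge2$ large cells and $0<\epsilon<\sum_jv_jd(j,y(j))$, then $\kappa(\mathfrak P_K)\ge k+1$.*

*Proof.* The function $g_j=\max_y(w_y-d(j,y))$ is 1-Lipschitz. If $g_i-g_j=d(i,j)$, then $y(i)$ is also a maximizer for $j$, so $i$ and $j$ lie in the same cell. This applies to $i=y(j)$, so every non-empty cell contains its site.

All $P\in\mathfrak P_K$ satisfy $g^TP\le g^Tv+\epsilon$. Let $F$ be the face on which equality holds. A plan of cost at most $\epsilon$ with target in $F$ moves mass only along pairs with $g_i-g_j=d(i,j)$. It therefore preserves the mass of every cell.

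With $e_i$ denoting unit vectors, $F$ contains all points

$$v+\sum_j\theta_jv_j(e_{y(j)}-e_j),\qquad \theta\in[0,1]^N,\quad \sum_j\theta_jv_jd(j,y(j))=\epsilon. \tag{8}$$

The assumption on $\epsilon$ provides such a $\theta$ in the open cube. For any $j\ne y(j)$, we can increase $\theta_j$ and compensate in another large cell. This changes coordinates $j$ and $y(j)$. Hence the varying coordinates of $F$ are exactly those in the large cells.

On these coordinates, $F$ satisfies $k$ equations for the cell masses and one for $g^TP$. The equations are independent, since $g$ is not constant on a large cell. ∎

Let $D$ be the diameter of $\Omega$. Let $\Delta$ be the largest number of scenarios that have one common scenario among their nearest neighbors. For uniform $v$, put

$$\bar\epsilon=\max_i\frac1N\sum_jd(i,j).$$

This is the smallest radius at which $\mathfrak P_K$ is the whole simplex.

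**Theorem 2** (Kantorovich sets)**.**

*(a) For every $v$ and $\epsilon$, we have $\ell(\mathfrak P_K)\le\mu+1\le\lfloor N/2\rfloor+1$.*

*(b) If $\mu\ge2$ and $0<\epsilon\le(\min_jv_j)(\min_{i\ne j}d(i,j))$, then $\ell(\mathfrak P_K)=\mu+1$.*

*(c) If $v$ is uniform and $\epsilon>0$, then*

$$\ell(\mathfrak P_K)\ge\frac{N(\bar\epsilon-\epsilon)}{(2\Delta+1)D}$$

*whenever the right-hand side exceeds $2$.*

*Proof.* By Theorem 1, it suffices to bound $\kappa(\mathfrak P_K)$.

(a) Let $F$ be the face that maximizes a vector $q$. Strict complementarity gives an optimal plan $\Gamma^*$ and a multiplier $\lambda\ge0$ such that $\Gamma^*_{ij}>0$ exactly when

$$i\in R_j:=\arg\max_{i'}\,(q_{i'}-\lambda d(i',j)).$$

The targets of all plans supported on these pairs form the polytope $F'=\sum_jv_j\operatorname{conv}\{e_i:i\in R_j\}$, which contains $F$.

Join two scenarios by an edge if they lie in a common $R_j$. Let $k$ be the number of components with at least two vertices. The space $\operatorname{lin}F'$ is spanned by the differences $e_i-e_{i'}$ along edges, so the number of varying coordinates of $F'$ is $\dim F'+k$. Every plan on these pairs with the same cost as $\Gamma^*$ is optimal, and $\Gamma^*$ is positive on all of the pairs. Thus $\dim F\ge\dim F'-1$, and $\kappa(F)\le k+1$.

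It remains to show that $k\le\mu$. We may assume $k\ge2$. Then $\lambda>0$, since otherwise all $R_j$ coincide. For the $l$th component, choose $a_l$ such that $R_{a_l}$ lies in it and has at least two elements. Choose $b_l\in R_{a_l}\setminus\{a_l\}$. For $l'\ne l$ we have $b_{l'}\notin R_{a_l}$, that is,

$$q_{b_l}-\lambda d(b_l,a_l)>q_{b_{l'}}-\lambda d(b_{l'},a_l). \tag{9}$$

The $a_l$ are distinct, and so are the $b_l$. If $a_l=b_{l'}$, then (9) reads $q_{b_l}-\lambda d(b_l,b_{l'})>q_{b_{l'}}$. By the triangle inequality, $b_l$ would then beat $b_{l'}$ in the maximization defining $R_{a_{l'}}$, which is impossible. So all $2k$ scenarios are distinct. Summing (9) along a permutation shows that the matching is uniquely optimal.

(b) Take a uniquely optimal matching with $\mu$ pairs. Strict complementarity for the assignment problem gives weights on the sites $b_l$ for which each $a_l$ strictly prefers $b_l$. Perturb the weights to remove any other ties. Lemma 3 now applies with $k=\mu$.

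(c) Let $r>2$ be the right-hand side, and put $k=\lceil r\rceil-1$. Then

$$k\ge2,\qquad k(2\Delta+1)D<N(\bar\epsilon-\epsilon). \tag{10}$$

Let $o$ attain the maximum defining $\bar\epsilon$. Let $\nu(j)$ be the distance from $j$ to a nearest neighbor, and give $j$ the score $d(j,o)-\nu(j)$.

First mark $o$ and all scenarios having $o$ as a nearest neighbor. Then, for $l=1,\dots,k-1$, do the following.

1. Choose an unmarked scenario $a_l$ of largest score, and a nearest neighbor $b_l$ of $a_l$.
2. Mark $a_l$, $b_l$, and all scenarios having either of them as a nearest neighbor.

At most $k(2\Delta+1)$ scenarios are marked. This is less than $N$ by (10), so the procedure is well defined. The marking also ensures that $o$ and all the $a_l,b_l$ are distinct.

Make $o$ a site whose weight is the score of $a_{k-1}$. Give the sites $b_l$ sufficiently small weights $\delta_1>\dots>\delta_{k-1}>0$. For $a_l$, the site $b_l$ has value $\delta_l-\nu(a_l)$, and every other site has a smaller value:

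- The site $o$ has value at most $-\nu(a_l)$, by the ordering of the scores.
- Earlier sites $b_{l'}$ are not nearest neighbors of $a_l$.
- Later sites $b_{l'}$ are no closer and have smaller weights.

For a scenario $j$ that is never marked, $o$ has value at least $-\nu(j)$, while each $b_l$ has value less than $-\nu(j)$.

After perturbing away the remaining ties, we have $k$ large cells, and (10) gives

$$\sum_jv_jd(j,y(j))\ge\bar\epsilon-\frac{k(2\Delta+1)D}{N}>\epsilon.$$

Lemma 3 yields $\kappa(\mathfrak P_K)\ge k+1\ge r$. ∎

**Remark 1.** For a generic metric, every assignment problem between disjoint sets has a unique optimum, so $\mu=\lfloor N/2\rfloor$. The same holds for any $N$ points on a line. Pair consecutive points. Every assignment crosses the gap inside each pair, and any other assignment also crosses a gap between pairs.

**Remark 2.** For scenarios in $\mathbb R^n$ with any norm, $\Delta\le3^n-1$. Indeed, if two scenarios share a nearest neighbor $b$, their unit directions from $b$ are at distance at least $1$. Balls of radius $1/2$ around these directions and around the origin therefore pack into a ball of radius $3/2$. Thus, for fixed $n$, fixed $\alpha>0$, uniform $v$ and $0<\epsilon\le\bar\epsilon-\alpha D$, the linking number is $\Theta(N)$.

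**Remark 3.** Even two groups may need many linking variables. Let $N=2k\ge4$, and suppose that the two groups are the sides of a uniquely optimal matching. For $0<\epsilon<\sum_lv_{a_l}d(a_l,b_l)$, the face in Lemma 3 consists exactly of the points (8). It has dimension $k-1$ and projects injectively onto each group. Hence $\ell(\mathfrak P_K)\ge N/2-1$.

## 4. Binary linking variables

### 4.1 An explicit reformulation for Kantorovich sets

Allowing up to three times as many continuous variables lets us control the binary ones as well. The linking variables are a multiplier $\lambda\ge0$, real numbers $t_1,\dots,t_{3\mu}$, and a binary-coded list of scenarios $j_1,\dots,j_{3\mu}$ that are not all equal. They determine

$$U_i=\min_{l:\,j_l\ne i}\big(t_l+\lambda d(i,j_l)\big),\qquad L_j=\max_{i\ne j}\big(U_i-\lambda d(i,j)\big).$$

The first stage pays $\lambda\epsilon$, and scenario $j$ solves

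$$\min\{v_js_j:\ s_j\ge q_j,\ L_j\le s_j\le U_j\}. \tag{11}$$

On bounded ranges, standard big-$M$ constraints express (11) as a mixed binary program of size polynomial in $N$.

**Theorem 3** (Explicit reformulation)**.** *For every Kantorovich set, (11) defines a piecewise linear reformulation with $3\mu+1$ continuous and $3\mu\lceil\log_2N\rceil$ binary linking variables.*

*Proof.* Feasible solutions of (11) satisfy $s_i-s_j\le U_i-L_j\le\lambda d(i,j)$ for $i\ne j$. By (3), their total cost is at least $\rho(q)$.

Conversely, let $(\lambda,s)$ be optimal in (3), and put $U_i^*=\min_{j\ne i}(s_j+\lambda d(i,j))$. Choose an inclusion-minimal set $J$ such that, for every $i$, this minimum is attained in $J\setminus\{i\}$. Then $|J|\ge2$.

By minimality, each $j\in J$ is the only minimizer in $J\setminus\{i(j)\}$ for some $i(j)\ne j$. The map $j\mapsto i(j)$ is injective, so its arcs form disjoint paths and cycles. At least $|J|/3$ of these arcs are pairwise vertex-disjoint. For distinct tails $j,j'$ of the chosen arcs,

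$$s_j+\lambda d(i(j),j)<s_{j'}+\lambda d(i(j),j').$$

Summing along permutations shows that the chosen arcs form a uniquely optimal matching. Hence $|J|\le3\mu$.

List the members of $J$, with repetitions if necessary, and set $t_l=s_{j_l}$. Then $U=U^*\ge s$. The definition of $U^*$ also gives $L\le s$. Thus $s$ is feasible in (11), with total cost $\rho(q)$. ∎

### 4.2 Convex reformulations can need exponentially more variables

We use Warren's theorem [18]: for $M\ge V$, any $M$ real polynomials of degree at most two in $V$ variables take at most $(8eM/V)^V$ sign patterns in $\{+,-\}^M$.

**Theorem 4** (Separation)**.** *For infinitely many $N$, there is a Kantorovich set with uniform reference distribution and the $\ell_1$ metric on binary scenario vectors such that:*

*(a) it has a piecewise linear reformulation with at most 28 continuous and $27\lceil\log_2N\rceil$ binary linking variables;*

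*(b) every convex reformulation has $\Omega(\sqrt N/\log N)$ linking variables.*

*Proof.* Take a projective plane of prime order $k$, with $n=k^2+k+1$ points and $n$ lines. Let $G$ be a subgraph of its incidence graph, so $G$ has no 4-cycle.

Let $\Omega$ consist of the points, the lines, and two further scenarios $\alpha,\beta$. Thus $N=2n+2$. Form $G^+$ by joining both $\alpha$ and $\beta$ to all points and lines, but not to each other. Put $K=N-1$, and let $[\cdot]$ denote an indicator. Define

$$d(i,j)=K+[ij\in G^+]\quad(i\ne j),\qquad \epsilon=\tfrac12.$$

To realize this metric, use one coordinate for each non-edge of $G^+$, equal to $1$ at its two ends. Add private coordinates until each scenario vector has $N$ ones. The $\ell_1$ distance is then $2d$, and doubling both $d$ and $\epsilon$ leaves the ambiguity set unchanged.

(a) From a uniquely optimal matching, discard the at most two pairs that contain $\alpha$ or $\beta$. Suppose that $h$ pairs remain. Exchanging the partners in any two pairs must increase the cost, so at least one of $a_lb_{l'}$ and $a_{l'}b_l$ is an edge of $G$.

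The average degree from the $a_l$ to the $b_l$ is therefore at least $(h-1)/2$. Since there is no 4-cycle, $\sum_l\binom{\deg a_l}{2}\le\binom h2$. For $h\ge3$, convexity gives $(h-1)(h-3)/4\le h-1$, and hence $h\le7$. Thus $\mu\le9$, and Theorem 3 applies.

(b) Let $\operatorname{Lip}(q)=\max_{i\ne j}(q_i-q_j)/d(i,j)$. Since $\epsilon/d(i,j)\le1/N$, the whole budget can be spent on any one pair. Consequently,

$$\rho(q)=v^Tq+\epsilon\operatorname{Lip}(q). \tag{12}$$

For each line $j$, define a vector $q^j$ by

- $q^j_i=K+[ij\in G]$ for points $i$;
- $q^j_j=0$, and $q^j_{j'}=1$ for the other lines $j'$;
- $q^j_\alpha=K$ and $q^j_\beta=0$.

A difference exceeds $K$ only between the values $K+1$ and $0$, and those scenarios are at distance $K+1$. The pair $(\alpha,\beta)$ has ratio $1$. Hence $\operatorname{Lip}(q^j)=1$.

Consider a convex reformulation with $m$ variables and objective $\Phi(t,q)=\sum_\omega\varphi_\omega(t,q_\omega)$. Let $t^j$ be optimal for $q^j$. We claim that, for each point $i$,

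$$\operatorname{conv}\{t^j:ij\in G\}\ \cap\ \operatorname{conv}\{t^j:ij\notin G\}=\emptyset. \tag{13}$$

Suppose that $t$ lies in both sets. Let $q$ and $q'$, respectively, be the corresponding convex combinations of the vectors $q^j$. Convexity and (12) give

$$\Phi(t,q)+\Phi(t,q')\le v^T(q+q')+2\epsilon.$$

Exchange coordinate $i$ of $q$ and $q'$, obtaining $\tilde q$ and $\tilde q'$. Neither side of this inequality changes, so $\operatorname{Lip}(\tilde q)+\operatorname{Lip}(\tilde q')\le2$.

However, $\operatorname{Lip}(\tilde q)\ge1$ because of the pair $(\alpha,\beta)$. Now take a line $j$ with positive coefficient in $q'$. Then $\tilde q'_i=K+1$, $\tilde q'_j<1$ and $d(i,j)=K$. Thus $\operatorname{Lip}(\tilde q')>1$. This contradiction proves (13).

By (13), each point $i$ has an affine function on $\mathbb R^m$ that is positive at $t^j$ when $ij\in G$, and negative at $t^j$ otherwise. So $G$ is a sign pattern of $n^2$ fixed quadratic polynomials in $n(2m+1)$ variables. For $2m+1\le n$, Warren's theorem allows at most $(8en)^{n(2m+1)}$ such graphs.

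There are $2^{n(k+1)}>2^{n\sqrt n}$ choices of $G$. Take the largest $m$ with $(2m+1)\log_2(8en)\le\sqrt n$. Then some $G$ has no convex reformulation with $m$ or fewer variables. ∎

## 5. Concluding remarks

For a polyhedral ambiguity set, the faces determine exactly how many continuous first-stage variables are needed to turn a TSDR-MBP into a stochastic program, when the reformulation is piecewise linear and valid for all recourse values. For moment matching sets, the count is bounded in terms of the number of moments. For Kantorovich sets at small radii, it is governed by uniquely optimal matchings, and it is often linear in the number of scenarios.

We have not determined the least number of variables in convex reformulations, which Theorem 4 shows can be much larger. We also leave open how many binary variables Theorem 1 requires in general, and how the counts change when a prescribed error is allowed.
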